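\documentclass[onecolumn,aps]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ket}[1]{\left|#1\right>}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Sample-Supported Model Selection: Copy Bounds for Approximating the Circuit Complexity of a Pure State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choosing the size of a circuit ansatz means deciding, from copies of an unknown state, how many gates the state needs. The quantum Occam theory of Bang, Cho, and Jae ties this choice to learning the state, at a cost of about $G/\eps^2$ copies for $G$ gates and accuracy $\eps$. We determine how far this cost can be reduced when only the size is wanted. The task is to distinguish pure $n$-qubit states within trace distance $\eta\le1/2$ of a $G$-gate state from those farther than $\eta+\eps$ from every $\kappa G$-gate state, where $\eps\le1/20$ and circuits may use clean work qubits. Suppose that $G$ is large, that $n$ and $1/\eps$ are at most polynomial in $G$, and that $\kappa$ lies between a universal constant and $\min\{2^{G^{1/4}},2^n/\mathrm{poly}(G)\}$. We prove that the optimal number of copies is then
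\[
\Theta\left(\frac{G\log G}{\eps(\eta+\eps)\log\kappa}+\frac1{\eps^2}\right).
\]
With adaptive single-copy measurements, it is the same expression without the factor $\log\kappa$. For $\kappa=1$ and $n\ge20G\log_2G$, it is $\widetilde\Theta(G/\eps^2)$ at every $\eta\le1/2$. Thus, the Occam cost is unavoidable for exact model selection, while at fixed $\eta>0$ a constant-factor slack in circuit size changes $G/\eps^2$ into $G/\eps+1/\eps^2$, up to logarithms.
\end{abstract}

\maketitle

\section{Introduction}

A circuit-based learning model starts with a gate budget. If the budget is too small, no choice of parameters describes the source. If it is too large, copies are spent on resolving gates that the source does not need. One would therefore like to read the appropriate budget from the data, and to do so more cheaply than by fitting the model.

The cost of fitting is well understood. A state prepared by $G$ two-qubit gates can be learned to trace distance $\eps$ from $\widetilde\Theta(G/\eps^2)$ copies~\cite{zhao,bang}. Bang, Cho, and Jae~\cite{bang} describe a general source by its best $G$-gate approximation error $d_G$ and its approximate circuit complexity $C_\eta=\min\{G:d_G\le\eta\}$. They propose that $G$ be selected by the data, and they arrive at the rule that $M$ copies support $G\simeq M\eps^2$ gates. As they point out, their learner competes with the curve $G\mapsto d_G$ without estimating it. This leaves open how many copies it takes to locate $C_\eta$ itself.

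In this work, we study that question for pure sources and for circuits with clean work qubits. We ask for a test that separates $C_\eta\le G$ from $C_{\eta+\eps}>\kappa G$, with $\eta\le1/2$ and $\eps\le1/20$. Known tests use $\widetilde O(G/\eps^2)$ copies whatever the values of $\eta$ and $\kappa$~\cite{hlm,bo}. Our first main result is a test that, once $\kappa$ exceeds a universal constant, replaces the denominator $\eps^2$ by $\eps(\eta+\eps)\log\kappa$, at an additive cost of order $1/\eps^2$. Our second main result is a lower bound that matches it up to a constant factor. The lower bound holds in a polynomial regime, where $n$ and $1/\eps$ are at most polynomial in $G$ and $\kappa\le\min\{2^{G^{1/4}},2^n/\mathrm{poly}(G)\}$.

Two further lower bounds, in the same regime, explain where the savings come from. With $\kappa=1$ and $n\ge20G\log_2G$, the cost returns to $G/\eps^2$ up to logarithms. With single-copy measurements, the factor $\log\kappa$ is lost entirely. For example, take $n=G^2$, $\eta=1/4$, and $\eps=1/G$. Testing the exact budget requires $\widetilde\Theta(G^3)$ copies, whereas testing it within a sufficiently large constant factor requires $\Theta(G^2\log G)$.

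\section{Circuit budgets for quantum data}

The source is an unknown unit vector $\psi$ on $n$ qubits. We write $\hat\psi$ for its projector, $D$ for trace distance, and
\begin{equation}
\ell(\chi):=D(\hat\psi,\hat\chi)^2=1-|\ip{\chi}{\psi}|^2
\end{equation}
for the loss of a unit vector $\chi$. Only copies are counted, and computation is unrestricted. Logarithms are natural unless a base is shown. The constants $c,C>0$ may change from line to line.

\subsection{Circuit-generated states}

Let $\cS_{n,G}$ be the compact set of states prepared from $\ket{0^n}$ by at most $G$ arbitrary two-qubit gates acting on any pairs of qubits. One-qubit gates are absorbed into two-qubit gates. We allow work qubits that start and end in $\ket0$. Following Ref.~\cite{bang}, define
\begin{equation}
d_G(\psi):=\min_{\chi\in\cS_{n,G}}D(\hat\psi,\hat\chi),\qquad C_\eta(\psi):=\min\{G:d_G(\psi)\le\eta\}.
\end{equation}
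The definition in Ref.~\cite{bang} has no separate work qubits. The two conventions give the same class when $n\ge2G$, since untouched qubits can then serve as work qubits.

\begin{lemma}[Metric entropy~\cite{zhao,bang}]\label{lem:net}
For $0<\eps\le1/20$, the class $\cS_{n,G}$ contains an $\eps$-net of size at most $\exp[CG\log(nG/\eps)]$.
\end{lemma}

This is Lemma~1 of Ref.~\cite{bang}, applied on $n+2G$ qubits. We also use the standard fact that circuit states can be superposed.

\begin{lemma}[Superpositions]\label{lem:lcu}
Let $x=\sum_{j=1}^mc_j\phi_j\ne0$ with $\phi_j\in\cS_{n,G}$, and let $L=\sum_j|c_j|$. Then $x/\norm x$ can be prepared with at most $CmGL/\norm x$ gates.
\end{lemma}

\begin{proof}
Prepare a unary index register with amplitudes $\sqrt{|c_j|/L}$. Controlled on index $j$, prepare $\phi_j$ with the phase of $c_j$, and then undo the index preparation~\cite{cw}. This takes $O(mG)$ gates, and the component with an all-zero index register is $x/L$. Its norm is known, so amplitude amplification produces $x/\norm x$ exactly in $O(L/\norm x)$ rounds~\cite{bhmt}. The conditional phases in each round involve only the $O(mG)$ touched qubits, and cost $O(mG)$ gates with work qubits.
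\end{proof}

In particular, there is a universal $\kappa_0\ge2$ with the following property. If $\phi_1,\phi_2\in\cS_{n,G}$ have phases chosen so that $\ip{\phi_1}{\phi_2}\ge0$, their \emph{midpoint} $(\phi_1+\phi_2)/\norm{\phi_1+\phi_2}$ lies in $\cS_{n,\kappa_0G}$.

\subsection{The budget test}

Throughout, $G\ge1$, $\kappa\ge1$, $0\le\eta\le1/2$, $0<\eps\le1/20$, and $0<\delta\le1/10$. A source is \emph{simple} if $d_G(\psi)\le\eta$, and \emph{complex} if $d_{\kappa G}(\psi)>\eta+\eps$. A budget test must accept every simple source and reject every complex source, each with probability at least $1-\delta$.

At $\delta=1/10$, let $M_{\rm sel}$ be the least number of copies needed with collective measurements. Let $M_{\rm sel}^{(1)}$ be the least number when copies are measured one at a time, by arbitrary POVMs that may depend on earlier outcomes.

The upper bounds hold for all $n$ and $G$. The lower bounds hold in the \emph{polynomial regime}: for an arbitrary fixed $A\ge1$,
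\begin{equation}\label{eq:regime}
G\ge G_0(A),\qquad n\le G^A,\qquad \eps\ge G^{-A},\qquad \kappa\le\min\bigl\{2^{G^{1/4}},\,2^n/G^{B+1}\bigr\},
\end{equation}
where $B=200(A+1)$. Constants in the lower bounds may depend on $A$. Some upper limit on $\kappa$ is necessary, because no complex sources exist once $\kappa G\gg2^n$.

For the upper bounds, fix an $(\eps/2)$-net $\cH\subset\cS_{n,G}$ of size $N$ from Lemma~\ref{lem:net}, and set
\begin{equation}
a:=(\eta+\eps/2)^2,\qquad \gamma:=(\eta+\eps)^2-a\ge\tfrac34\eps(\eta+\eps).
\end{equation}
Then $a+\gamma<1/3$. A simple source has $\ell(\phi)\le a$ for some $\phi\in\cH$. A complex source has $\ell>a+\gamma$ on all of $\cS_{n,\kappa G}$.

\section{Approximate model selection}

\subsection{Screening with midpoints}

Ranking two distant candidates with nearly equal losses is expensive. With some slack in circuit size it is also unnecessary, because their midpoint is better than both. This is the principle of model aggregation in statistics~\cite{audibert,lm}, and it gives a preliminary test.

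\begin{lemma}[Screening]\label{lem:screen}
For every $g\in[\gamma,1]$, there is a single-copy test using
\begin{equation}
O\left(\frac{\log N}{g}+\frac{\log(1/\delta)}{\eps^2}\right)
\end{equation}
copies. It accepts every simple source, and rejects every source with $\ell\ge a+g$ on all of $\cS_{n,\kappa_0G}$, each with probability at least $1-\delta/2$.
\end{lemma}

The proof is in Appendix~\ref{app:upper}. This test finds a good circuit before it accepts, so it cannot be cheaper than learning.

\subsection{Selection without learning}

\begin{theorem}[Approximate model selection]\label{thm:upper}
For every $\kappa\ge\kappa_0$, there is a budget test for pure sources using at most
\begin{equation}\label{eq:upper}
C\left[\frac{G\log(nG/\eps)}{\eps(\eta+\eps)\log\kappa}+\frac{\log(1/\delta)}{\eps^2}\right]
\end{equation}
copies, where $C$ is universal.
\end{theorem}

\begin{proof}[Proof sketch]
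After screening, one collective measurement asks whether some $\phi\in\cH$ accounts for at least a fraction $1-a-\gamma/2$ of the copies. For a complex source, an individual candidate may pass with probability $e^{-\Theta(M\eps^2)}$, which is too large for a union bound. We instead decompose $\psi=p+r$. Here $p$ is a superposition of $\kappa^{O(1)}$ circuit states, and $r$ is almost invisible to every candidate. Since the source is complex, $\norm r^2\ge a+\gamma$. We delete from $(p+r)^{\otimes M}$ the terms with unusually few factors $r$. This barely changes the vector, yet it lowers the passing probability of every candidate to $\kappa^{-\Omega(\gamma M)}$. Appendix~\ref{app:upper} gives the full proof.
\end{proof}

The budget need not be known in advance.

\begin{corollary}[Estimating approximate circuit complexity]\label{cor:adaptive}
Let $\kappa\ge2\kappa_0$, and write $G_*=\max\{1,C_\eta(\psi)\}$. There is a sequential procedure, not given $G_*$, that for every pure source does the following with probability at least $1-\delta$. It outputs $\widehat G$ with $C_{\eta+\eps}(\psi)\le\widehat G\le\kappa G_*$, and it uses
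\begin{equation}
O\left(\frac{G_*\log(nG_*/\eps)}{\eps(\eta+\eps)\log\kappa}+\frac{\log(2G_*)\log(2G_*/\delta)}{\eps^2}\right)
\end{equation}
copies.
\end{corollary}

\begin{proof}
For $j=0,1,\ldots$, run the test with budget $2^j$, factor $\kappa/2$, and error $\delta/[2(j+1)^2]$. At the first acceptance, output $\widehat G=2^{j-1}\kappa$. If no test errs, acceptance occurs with $2^j<2G_*$, and it implies $d_{\widehat G}(\psi)\le\eta+\eps$. Summing Eq.~\eqref{eq:upper} over the levels gives the cost.
\end{proof}

\subsection{Why no further saving is possible}

\begin{theorem}[Model-selection lower bound]\label{thm:lower}
In the polynomial regime~\eqref{eq:regime},
\begin{equation}\label{eq:lower}
M_{\rm sel}\ge c\left[\frac{G\log G}{\eps(\eta+\eps)\log(2\kappa)}+\frac1{\eps^2}\right].
\end{equation}
For $\kappa\ge\kappa_0$, this matches Theorem~\ref{thm:upper} up to a constant factor.
\end{theorem}

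\begin{proof}[Proof sketch]
We hide a state with random signs in a component of weight $\Theta(\eps(\eta+\eps))$. Independent signs make the source complex. Signs of limited independence look the same until the hidden component has been sampled about $G\log G/\log(2\kappa)$ times. We construct such signs with $G/2$ gates, which makes the source simple. See Appendix~\ref{app:lower}.
\end{proof}

\section{Exact budgets and single-copy measurements}

Theorem~\ref{thm:upper} uses both slack in circuit size and joint measurements. We now remove each in turn.

\subsection{Exact budgets}

\begin{theorem}[Exact model selection]\label{thm:exact}
For every $\kappa\ge1$, one has $M_{\rm sel}\le CG\log(nG/\eps)/\eps^2$. If $\kappa=1$, Eq.~\eqref{eq:regime} holds, and $n\ge20G\log_2G$, then for every $0\le\eta\le1/2$,
\begin{equation}
M_{\rm sel}\ge\frac{cG}{\eps^2\log^4G}.
\end{equation}
\end{theorem}

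\begin{proof}[Proof sketch]
The upper bound is the known quantum OR bound~\cite{hlm,bo}, recalled in Appendix~\ref{app:upper}. For the lower bound, we use a superposition of the vacuum and single excitations with random phases. A circuit can excite at most $2G$ qubits, so its best overlap depends on the largest amplitudes. We choose two amplitude distributions with different maxima and many equal moments. See Appendix~\ref{app:exact}.
\end{proof}

\subsection{Single-copy measurements}

\begin{theorem}[Single-copy model selection]\label{thm:single}
In the polynomial regime~\eqref{eq:regime}, for every $\kappa\ge\kappa_0$,
\begin{equation}
M_{\rm sel}^{(1)}=\Theta\left(\frac{G\log G}{\eps(\eta+\eps)}+\frac1{\eps^2}\right).
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The upper bound is Lemma~\ref{lem:screen} with $g=\gamma$. For the lower bound, consider $2t$-wise independent signs on $k$ qubits, with $2^k$ a large enough power of $t$ and $1/\eps$. They hide from collective measurements for $t$ samples of the hidden component. We show that they hide from adaptive single-copy measurements for $\Omega(tk)$ samples. See Appendix~\ref{app:single}.
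\end{proof}

\section{Implications for quantum machine learning}

\subsection{The sample-supported budget}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\setlength{\tabcolsep}{10pt}
\begin{tabular}{lll}
\hline\hline
Size tolerance & Measurements & Optimal number of copies\\
\hline
$\kappa=1$, with $n\ge20G\log_2G$ & Collective & $\widetilde\Theta(G/\eps^2)$\\
$\kappa\ge\kappa_0$ & Single-copy & $\Theta\bigl(G\log G/[\eps(\eta+\eps)]+\eps^{-2}\bigr)$\\
$\kappa\ge\kappa_0$ & Collective & $\Theta\bigl(G\log G/[\eps(\eta+\eps)\log\kappa]+\eps^{-2}\bigr)$\\
\hline\hline
\end{tabular}
\caption{The cost of a budget test for pure sources in the polynomial regime.}
\label{tab}
\end{table}

Table~\ref{tab} can be read as a planning rule. The scale $G\simeq M\eps^2$ of Ref.~\cite{bang} governs exact budgets. If a factor $\kappa\ge\kappa_0$ is acceptable and $M\ge C/\eps^2$, then within the polynomial regime the largest decidable budget satisfies
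\begin{equation}
G\log G\asymp M\eps(\eta+\eps)\log\kappa.
\end{equation}
A test can also be cheaper than learning. At $\eta=0$, learning needs $\Omega(G/\eps^2)$ copies, however large the output circuit may be~\cite{bang}. When $\log\kappa\gg\log G$, the budget test therefore succeeds with too few copies to find a circuit in the worst case. By Theorem~\ref{thm:single}, this requires joint measurements.

\subsection{Relation to previous work}

Chia, Chou, Zhang, and Zhang~\cite{chia} introduced the minimum circuit size problem for states and studied its computational complexity. The best earlier copy bound known to us, $O(G\log(nG/\eps)/\eps^2)$, follows by applying the quantum OR test~\cite{hlm,bo} to the nets of Refs.~\cite{zhao,bang}. We use the same spectral test. The gain comes from the truncation in its analysis. The decomposition behind that truncation is an energy-increment argument in the tradition of weak regularity~\cite{fk}; related decompositions of quantum states appear in Ref.~\cite{ad}. Lemma~\ref{lem:screen} combines classical aggregation~\cite{audibert,lm} with classical shadows~\cite{hkp}.

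Phase states with limited independence are a known source of state designs~\cite{jls,bs}, and designs already give lower bounds for complexity testing that lose logarithmic factors. To remove that loss, we combine circuit constructions of Lupanov~\cite{lupanov} and of Paterson and Stockmeyer~\cite{ps} with the linear tensor rank of finite-field multiplication~\cite{cc,ballet}. Theorem~\ref{thm:exact} uses paired perturbations and moment matching from distribution testing~\cite{paninski,vv}. Theorem~\ref{thm:single} uses the measurement model of Ref.~\cite{cchl} and a stopping argument in the spirit of Raz~\cite{raz}.

\section{Summary and discussion}

For pure sources in the polynomial regime, we have determined the number of copies needed to test approximate circuit complexity within any factor $\kappa\ge\kappa_0$, under both collective and single-copy measurements. Metric entropy alone does not give the answer. It also matters that circuit states can be superposed at modest cost.

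Three questions remain open. First, our lower bounds apply automatically when mixed sources are allowed, but our upper bounds assume a pure source. Second, for $\eta\gg\eps$ we do not locate the transition between $\kappa=1$ and $\kappa=\kappa_0$. For $\eta\le\eps$ there is no such gap, since the upper bound of Theorem~\ref{thm:exact} matches Eq.~\eqref{eq:lower} at bounded $\kappa$. Third, if work qubits are forbidden, the budget test is unchanged for $n\ge2\kappa G$, and we make no claim for smaller $n$.

\appendix

\section{Proofs of the upper bounds}\label{app:upper}

For $g\ge\gamma$, we have $g^2/(a+g)\ge\gamma^2/(a+\gamma)\ge\eps^2/2$. Chernoff's inequality and monotonicity in $q$ therefore give
\begin{equation}\label{eq:bin}
\begin{aligned}
\Pr[\Bin(M,q)>(a+g/2)M]&\le e^{-cM\eps^2}&&\text{if }q\le a+g/4,\\
\Pr[\Bin(M,q)\le(a+3g/4)M]&\le e^{-cM\eps^2}&&\text{if }q\ge a+g.
\end{aligned}
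\end{equation}

\subsection{Screening}

We use the following form of classical shadows~\cite{hkp}. Given $L$ Hermitian operators $\hat O_i$, single-copy measurements on $O(s^{-2}\log(L/\delta))$ copies estimate every $\Tr(\hat O_i\hat\psi)$ within $s\norm{\hat O_i}_2/\sqrt2$, except with probability $\delta/4$. Apply this to the operators $\hat\phi'-\hat\phi$ for $\phi,\phi'\in\cH$, with $s^2=g/1000$. Each difference $\ell(\phi)-\ell(\phi')$ is then estimated within $sD(\hat\phi,\hat\phi')$.

Keep $\phi$ if, for every $\phi'$, the estimate of $\ell(\phi)-\ell(\phi')$ is at most $sD(\hat\phi,\hat\phi')$. Reject if nothing is kept. Otherwise, take two kept states $\phi_1,\phi_2$ at maximal distance $\Delta$, and let $\chi\in\cS_{n,\kappa_0G}$ be their midpoint. Measure $\{\hat\chi,1-\hat\chi\}$ on $C\log(1/\delta)/\eps^2$ fresh copies. Accept if the second outcome has frequency at most $a+g/2$. The rejection guarantee of Lemma~\ref{lem:screen} follows from Eq.~\eqref{eq:bin}.

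Now suppose that the source is simple and the estimates are accurate. A minimizer of $\ell$ on $\cH$ is kept. Comparing with it shows that every kept state has loss at most $a+2s\Delta\le0.4$. If $\Delta=0$, then $\ell(\chi)\le a$. Otherwise, put $b=\ip{\phi_1}{\phi_2}=\sqrt{1-\Delta^2}$, and let $\chi'\perp\chi$ be the unit vector along $\phi_1-\phi_2$. Then
\[
\frac{\hat\phi_1+\hat\phi_2}2=\frac{1+b}2\hat\chi+\frac{1-b}2\hat\chi'\le\frac{1-b}2+b\hat\chi.
\]
Taking expectations in $\psi$, the mean loss $\bar\ell$ of $\phi_1,\phi_2$ obeys $\frac12-\bar\ell\le b[\frac12-\ell(\chi)]$. The left side is at least $0.1$, so $b>0$. Since $1/b\ge1+\Delta^2/2$,
\[
\ell(\chi)\le\bar\ell-\Delta^2/20\le a+2s\Delta-\Delta^2/20\le a+20s^2\le a+g/4.
\]
Equation~\eqref{eq:bin} gives acceptance. The copy count follows from $1/g=O(\eps^{-2})$. This proves Lemma~\ref{lem:screen}.

\subsection{The collective measurement}

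Let $\Psi=\psi^{\otimes M}$ and $\xi=\delta/8$. For $\phi\in\cH$, let $\hat N_\phi=\sum_{i=1}^M(1-\hat\phi)_i$. Let $\hat\Pi_\phi$ project onto its eigenvalues at most $j_0:=(a+\gamma/2)M$. The measurement accepts on the spectral projector $\hat P$ of $\sum_\phi\hat\Pi_\phi$ for eigenvalues at least $\xi$~\cite{hlm,bo}. We always take $M\ge C\log(1/\delta)/\eps^2$, so that the bounds in Eq.~\eqref{eq:bin} are at most $\xi$.

For a simple source, some $\phi$ has $\norm{(1-\hat\Pi_\phi)\Psi}^2\le\xi$. Moreover,
\[
\norm{(1-\hat P)\hat\Pi_\phi}^2=\norm{(1-\hat P)\hat\Pi_\phi(1-\hat P)}\le\xi.
\]
The rejection probability is thus at most $(2\sqrt\xi)^2=\delta/2$.

For any source and any vector $\widetilde\Psi$, the inequality $\xi\hat P\le\sum_\phi\hat\Pi_\phi$ gives
\begin{equation}\label{eq:or}
\norm{\hat P\Psi}\le\norm{\Psi-\widetilde\Psi}+\Bigl(\xi^{-1}\sum_{\phi\in\cH}\norm{\hat\Pi_\phi\widetilde\Psi}^2\Bigr)^{1/2}.
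\end{equation}
Taking $\widetilde\Psi=\Psi$, a complex source is accepted with probability at most $Ne^{-cM\eps^2}/\xi$. This proves the upper bound in Theorem~\ref{thm:exact}. Theorem~\ref{thm:upper} requires a better choice of $\widetilde\Psi$.

\subsection{Decomposing a complex source}

Consider a combination of $K+1$ states from $\cS_{n,\kappa_0G}$, with norm at least $0.4$ and with coefficient moduli summing to at most $2K+1$. By Lemma~\ref{lem:lcu}, its normalization lies in $\cS_{n,C_1K^2G}$ for a universal $C_1$ and every $K\ge1$. Set
\[
K=\lfloor\sqrt{\kappa/C_1}\rfloor,\qquad\lambda=\sqrt K/4.
\]
If $\lambda<e^{60}$, then $\kappa$ is bounded by a universal constant, and Lemma~\ref{lem:screen} with $g=\gamma$ already proves Theorem~\ref{thm:upper}. We therefore assume $\lambda\ge e^{60}$. Then $\log\lambda\asymp\log\kappa$, and
\begin{equation}\label{eq:g}
g:=\min\{1,\gamma\log\lambda/60\}\in[\gamma,1].
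\end{equation}

\begin{lemma}\label{lem:decomp}
Let $\psi$ be complex, and suppose that $\ell(v)\le a+g$ for some $v\in\cS_{n,\kappa_0G}$. Then $\psi=p+r$, where $\sigma:=\ip pr$ is real and nonnegative, $\norm r^2\ge a+\gamma$, and
\begin{equation}\label{eq:disc}
|\ip\phi{p+zr}|^2\le\norm p^2+15g\qquad\text{for all }\phi\in\cH,\ z\in\mathbb C,\ |z|\le\lambda.
\end{equation}
\end{lemma}

\begin{proof}
Choose the phase of $v$ so that $f=\ip v\psi\ge0$. Write $x^\perp$ for the component of $x$ orthogonal to $v$. Define the nested compact sets
\[
X_k=\Bigl\{\sum_{j=1}^kc_j\phi_j^\perp:\ \phi_j\in\cH,\ |c_j|\le1\Bigr\}.
\]
Let $w_k\in X_k$ be closest to $\psi^\perp$, and put $e_k=\norm{\psi^\perp-w_k}^2$. Then $e_0=\ell(v)\le a+g$.

We claim that $e_K\ge a+\gamma$. Otherwise, $x=fv+w_K$ satisfies $\norm{\psi-x}^2<a+\gamma<1/3$, so $\norm x\ge0.4$. It is a combination of $v$ and $K$ net points, with coefficient moduli summing to at most $2K+1$. Hence $x/\norm x\in\cS_{n,\kappa G}$. But $\ell(x/\norm x)\le\norm{\psi-x}^2<a+\gamma$, which is impossible for a complex source.

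Consequently, $e_k-e_{k+1}\le g/K$ for some $k<K$. Put $w=w_k$, $p=fv+w$, and $r=\psi^\perp-w$. Then $\norm r^2=e_k\ge a+\gamma$. The convex set $\{\zeta w:|\zeta|\le1\}$ lies in $X_k$, so optimality gives $\operatorname{Re}\ip{(\zeta-1)w}r\le0$ for all $|\zeta|\le1$. Thus $|\ip wr|\le\operatorname{Re}\ip wr$, and $\sigma=\ip wr$ is real and nonnegative. From $e_0=\norm w^2+2\sigma+e_k$, we also get $\norm w^2\le g$.

Fix $\phi\in\cH$, and let $u=\norm{\phi^\perp}^2$. Adding $\phi^\perp/\sqrt K$ to $w$ with the best phase gives
\[
e_{k+1}\le e_k-2|\ip\phi r|/\sqrt K+u/K.
\]
Hence $\lambda|\ip\phi r|\le(g+u)/8$. Using $\sqrt{ug}\le u/8+2g$, we find
\[
|\ip\phi{p+zr}|\le f\sqrt{1-u}+\sqrt{ug}+\frac{g+u}8\le f+u\Bigl(\frac14-\frac f2\Bigr)+\frac{17g}8.
\]
If $f\ge1/2$, the middle term on the right is nonpositive. If $f<1/2$, then $g\ge\ell(v)-a>5/12$, and that term is at most $1/4\le3g/5$. In both cases the total is at most $f+3g$. Squaring proves Eq.~\eqref{eq:disc}, since $f,g\le1$ and $f\le\norm p$.
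\end{proof}

\subsection{Truncation and proof of Theorem~\ref{thm:upper}}

For this decomposition, put $j_1=(a+3\gamma/4)M$ and define
\[
(p+zr)^{\otimes M}=\sum_{j=0}^Mz^jT_j,\qquad\widetilde\Psi=\sum_{j>j_1}T_j.
\]

\begin{lemma}\label{lem:trunc}
We have $\norm{\Psi-\widetilde\Psi}^2\le\xi$, and $\norm{\hat\Pi_\phi\widetilde\Psi}\le2\lambda^{-\gamma M/8}$ for every $\phi\in\cH$.
\end{lemma}

\begin{proof}
The first claim is trivial if $p=0$. Otherwise, write $r=\nu p+r'$ with $r'\perp p$ and $\nu=\sigma/\norm p^2\ge0$. Set $p'=(1+\nu)p$ and $\theta=\nu/(1+\nu)$. Then
\[
p+zr=(1-\theta+\theta z)p'+zr'.
\]
Let $U_i$ be the part of $\Psi=(p'+r')^{\otimes M}$ with exactly $i$ factors $r'$. These vectors are orthogonal, and $\norm{U_i}^2=\Pr[\Bin(M,\norm{r'}^2)=i]$. Collecting powers of $z$ gives
\[
\Psi-\widetilde\Psi=\sum_i\pi_iU_i,\qquad\pi_i=\Pr[i+\Bin(M-i,\theta)\le j_1].
\]
Since $\pi_i^2\le\pi_i$, the squared norm is at most $\Pr[\Bin(M,q)\le j_1]$, where $1-q=(1-\theta)\norm{p'}^2=\norm p^2+\sigma$. Thus $q=\norm r^2+\sigma\ge a+\gamma$, and Eq.~\eqref{eq:bin}, with gap $\gamma$, proves the first claim.

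For the second, let $\hat W=\hat\phi+\lambda^{-1}(1-\hat\phi)$. Then $\hat W^{\otimes M}=\lambda^{-\hat N_\phi}$, so $\norm{\hat\Pi_\phi X}\le\lambda^{j_0}\norm{\hat W^{\otimes M}X}$ for every vector $X$. Let $y=p+zr$ with $|z|=\lambda$. We have $\norm y^2\le\norm p^2+2\lambda\sigma+\lambda^2\norm r^2$. Together with Eq.~\eqref{eq:disc}, this yields
\[
\norm{\hat Wy}^2=(1-\lambda^{-2})|\ip\phi y|^2+\lambda^{-2}\norm y^2\le\norm p^2+2\sigma+\norm r^2+15g=1+15g.
\]
Cauchy's coefficient estimate now gives $\norm{\hat W^{\otimes M}T_j}\le\lambda^{-j}e^{15gM/2}$. Summing over $j>j_1$ and using Eq.~\eqref{eq:g},
\[
\norm{\hat\Pi_\phi\widetilde\Psi}\le2\lambda^{-\gamma M/4}e^{15gM/2}\le2\lambda^{-\gamma M/8}.\qedhere
\]
\end{proof}

The full test runs Lemma~\ref{lem:screen} with the value of $g$ in Eq.~\eqref{eq:g}, omitting this step if $g=1$. It then measures $\hat P$ on
\[
M=\left\lceil\frac{4\log(4N/\xi^2)}{\gamma\log\lambda}+\frac{C\log(1/\delta)}{\eps^2}\right\rceil
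\]
fresh copies, and accepts if no step rejects. A simple source is rejected with probability at most $\delta$.

Let the source be complex. If no $v$ as in Lemma~\ref{lem:decomp} exists, then $g<1$, and screening rejects with probability at least $1-\delta/2$. If such a $v$ exists, Lemma~\ref{lem:trunc} and Eq.~\eqref{eq:or} give $\norm{\hat P\Psi}^2\le4\xi=\delta/2$. By Lemma~\ref{lem:net}, both steps obey the copy bound~\eqref{eq:upper}. This proves Theorem~\ref{thm:upper}.

\section{The lower bound for collective measurements}\label{app:lower}

\subsection{Sign patterns from small circuits}

Let $d$ be a power of two. Call $s\in\{\pm1\}^d$ \emph{cheap} if $\ket x\mapsto s_x\ket x$ can be implemented with at most $G/2$ gates. A \emph{$(U,t)$-ensemble} is a distribution on cheap patterns whose coordinates split into $U$ equal blocks, with $U2^{-t}\le1/G$. Different blocks are independent, and any $2t$ signs within a block are independent and uniform.

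\begin{lemma}\label{lem:signs}
For sufficiently large $G$, the following ensembles exist.

(a) For every integer $k\in[2\log_2G,2G^{1/4}]$, a $(1,t)$-ensemble with $d=2^k$ and $tk\asymp G\log G$.

(b) For every power of two $Q\in[2,G^{1/8}]$, a $(U,t)$-ensemble with $d=UtQ$ and $Ut\asymp G\log G/\log Q$.
\end{lemma}

\begin{proof}
Both parts use Lupanov's construction~\cite{lupanov}. For a fixed binary $h\times h'$ matrix $S$ with $h'\ge h$, the phase $(-1)^{y^{\mathsf T}Sz}$ costs $O(hh'/\log h)$ gates. Indeed, divide $y$ into groups of at most $\lfloor\log_2h\rfloor$ bits. Compute all parities of each group into work qubits, with $O(h)$ gates per group. One controlled-$Z$ gate for each pair of a group and a bit of $z$ then gives the phase. Here and below, work qubits are uncomputed afterwards. Let $c_0>0$ be a small universal constant.

(a) Put $h=\lfloor\sqrt{c_0G\log G/k}\rfloor$, so that $h\ge G^{1/3}$ and $h^2\le2^k$. Let $P(x)=\sum_{i<h^2}a_ix^i$ be a uniformly random polynomial over $\F_{2^k}$. Set $s_x=(-1)^{\operatorname{tr}P(x)}$, where $\operatorname{tr}$ is the field trace to $\F_2$. By interpolation, any $h^2$ signs are independent and uniform. Take $t=\lfloor h^2/2\rfloor$.

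Multiplication in $\F_{2^k}$ has tensor rank $O(k)$ over $\F_2$~\cite{cc,ballet}. That is, there are $O(k)$ pairs of $\F_2$-linear forms $\alpha_l,\alpha'_l$ and field elements $w_l$ with $yz=\sum_l\alpha_l(y)\alpha'_l(z)w_l$. Hence
\[
\operatorname{tr}P(x)=\sum_l\ \sum_{0\le i,j<h}\alpha_l(x^i)\,\operatorname{tr}(a_{i+hj}w_l)\,\alpha'_l(x^{hj}).
\]
Computing the $2h$ powers and all their linear forms takes $O(hk^2)=o(G)$ gates. The $O(k)$ bilinear phases take $O(kh^2/\log h)=O(c_0G)$ gates. Every pattern is therefore cheap.

(b) Let $t$ be a power of two in $[2\log_2G,4\log_2G]$, and put $R=4t\log_2Q$. Since $\sum_{i\le2t}\binom{Qt}i\le(eQ/2)^{2t}<2^R$, we can greedily choose $Qt$ vectors $\Gamma(v)\in\F_2^R$ such that any $2t$ are linearly independent.

Let $h$ be the largest power of two with $h^2R\le c_0G\log G$. Then $G^{1/3}\le h\le G^{1/2}$. Index $U=h^2$ blocks by $u=(u_1,u_2)\in[h]^2$, and set
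\[
s_{u,v}=(-1)^{z_u\cdot\Gamma(v)},
\]
with independent uniform $z_u\in\F_2^R$. This gives the required independence. For fixed $(z_u)$, the exponent is a bilinear form in the unary vector $e_{u_1}\in\F_2^h$ and the vector $e_{u_2}\otimes\Gamma(v)\in\F_2^{hR}$. Direct table lookup computes both with $(h+Q)\operatorname{polylog}G=o(G)$ gates. The bilinear phase costs $O(h^2R/\log h)=O(c_0G)$.
\end{proof}

\subsection{The two families of sources}

Let $\cH'$ be an $\eps$-net of $\cS_{n,\kappa G}$, with
\[
\log|\cH'|\le H':=C\kappa G\log(n\kappa G/\eps).
\]
Under Eq.~\eqref{eq:regime}, $H'\le\kappa G^2$. Use the first two qubits as flags, and set $\phi_s=d^{-1/2}\sum_xs_x\ket{10,x}$, padded with zeros. Write $\chi_{10}$ for the component of $\chi$ with flags $10$, and similarly for other flags. For uniform $s$, Hoeffding's inequality applied to real and imaginary parts gives
\begin{equation}\label{eq:hoeffding}
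\Pr\bigl[|\ip\chi{\phi_s}|^2>\tau\norm{\chi_{10}}^2\bigr]\le4e^{-\tau d/4}.
\end{equation}
If $\tau d\ge8H'$, then with probability at least $0.99$ this event occurs for no $\chi\in\cH'$.

First apply this argument in the sector with flags $01$, with dimension $2^{n-2}$ and $\tau=\eps^2$. Equation~\eqref{eq:regime} makes the dimension large enough. We obtain a fixed unit vector $J$ in that sector with $|\ip\chi J|\le\eps\norm{\chi_{01}}$ for all $\chi\in\cH'$. Now define
\begin{equation}\label{eq:source}
\psi_s=\sqrt{1-\eta^2-\beta^2}\,\ket{0^n}+\eta J+\beta\phi_s,\qquad\beta^2=6\eps(\eta+\eps)<1/6.
\end{equation}

If $s$ is cheap and $\log_2d\le2G^{1/4}$, then $\psi_s$ is simple. To see this, delete the term $\eta J$ and normalize. The result is at distance $\eta$ from $\psi_s$. It is prepared by a flag rotation, $\log_2d$ controlled Hadamard gates, and the sign circuit. The rotation can compensate for the sign acquired by the vacuum.

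If $s$ is uniform and $d\ge32H'$, then $\psi_s$ is complex with probability at least $0.99$. Indeed, take $\tau=1/4$ in Eq.~\eqref{eq:hoeffding}. Cauchy--Schwarz over the three flag sectors gives, for all $\chi\in\cH'$,
\[
|\ip\chi{\psi_s}|^2\le1-\eta^2-\beta^2+\eta^2\eps^2+\beta^2/4<1-(\eta+2\eps)^2.
\]
Since $\cH'$ is an $\eps$-net, $d_{\kappa G}(\psi_s)>\eta+\eps$.

\subsection{Proof of Theorem~\ref{thm:lower}}

If $\kappa\le G^{1/20}$, then $H'=O(\kappa G\log G)$. Use Lemma~\ref{lem:signs}(b), with $Q$ the least power of two above a sufficiently large constant times $\kappa^2$. If $\kappa>G^{1/20}$, use Lemma~\ref{lem:signs}(a) with
\begin{equation}\label{eq:k}
k=\lceil\log_2\kappa+B\log_2G\rceil.
\end{equation}
In both cases $32H'\le d\le2^{n-2}$, $\log_2d\le2G^{1/4}$, and $Ut\ge cG\log G/\log(2\kappa)$.

Write $\psi_s=\sqrt{1-\beta^2}\,\omega+\beta\phi_s$, where the unit vector $\omega$ does not depend on $s$. Expand $\psi_s^{\otimes M}$ in strings over the orthonormal letters $\omega$ and $\ket{10,x}$. Let $\hat\Pi$ project onto strings with at most $t$ letters from each block. If $M\le Ut/(6\beta^2)$, then for every $s$,
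\[
\norm{(1-\hat\Pi)\psi_s^{\otimes M}}^2\le U\Pr[\Bin(M,\beta^2/U)>t]\le U(e/6)^t\le1/G.
\]
Each entry of $\hat\Pi\hat\psi_s^{\otimes M}\hat\Pi$ is a monomial of degree at most $2t$ in the signs of each block. Its expectation is therefore the same for the $(U,t)$-ensemble and for uniform signs. The two averages of $\hat\psi_s^{\otimes M}$ are consequently within trace distance $2/\sqrt G$. A budget test would accept one with probability at least $0.9$ and the other with probability at most $0.11$. Hence $M_{\rm sel}>Ut/(6\beta^2)$, which gives the first term of Eq.~\eqref{eq:lower}.

For the second term, consider $\sqrt{1-b^2}\ket{0^n}+bJ$. At $b=\eta$ it is simple. At $b=\eta+3\eps\le0.65$, its distance from every point of $\cH'$ is at least $b\sqrt{1-\eps^2}>\eta+2\eps$, so it is complex. These two states have infidelity $O(\eps^2)$, and distinguishing them takes $\Omega(\eps^{-2})$ copies. This proves Theorem~\ref{thm:lower}.

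\section{The lower bound for exact budgets}\label{app:exact}

Set $L=2\lceil\log_2G\rceil$ and $m=4GL$, so that $2m\le n$. If $\eta\le256L^3\eps$, Theorem~\ref{thm:lower} already gives the claim. Otherwise, put $\tau=64L^3\eps/\eta<1/4$.

\subsection{Construction}

Let $\ket{e_j}$ be the basis state in which only qubit $j$ is excited. Label $2m$ of the qubits by $(i,\pm)$. With independent uniform phases $\vartheta_{i,\pm}$, consider
\[
\psi=\sqrt{1-w}\,\ket{0^n}+\sum_{i=1}^m\sum_\pm e^{\mathrm i\vartheta_{i,\pm}}\sqrt{\frac{w(1\pm\tau z_i)}{2m}}\,\ket{e_{i,\pm}}.
\]
Let the $j_i$ be independent and uniform in $\mathbb Z_L$. In the first ensemble, $z_i=\cos(2\pi j_i/L)$. In the second, $z_i=\cos(\pi(2j_i+1)/L)$. The moments of $z_i$ of degree below $L$ agree, because $L$ equally spaced points average every trigonometric polynomial of degree below $L$ exactly. The largest possible excitation amplitudes in the two ensembles are, respectively,
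\[
b_+=\sqrt{\frac{w(1+\tau)}{2m}},\qquad b_-=\sqrt{\frac{w(1+\tau\cos(\pi/L))}{2m}}.
\]
Since $1-\cos(\pi/L)\ge4/L^2$, we have $1-b_-/b_+\ge\tau/L^2$.

\subsection{Separation of the approximation errors}

For $b\ge0$, define
\[
\Phi_w(b)=\max_{\chi\in\cS_{n,G}}\Bigl[\sqrt{1-w}\,|\ip{0^n}\chi|+b\sum_{j=1}^n|\ip{e_j}\chi|\Bigr].
\]
This function is continuous in $(w,b)$ and convex in $b$, and
\begin{equation}\label{eq:Phi}
1-w+Gb^2\le\Phi_w(b)^2\le1-w+2Gb^2.
\end{equation}
The upper bound holds because a circuit touches at most $2G$ qubits. For the lower bound, one rotation and $G-1$ two-qubit Givens rotations prepare any nonnegative superposition of the vacuum and $G$ single excitations.

As $2Gb_+^2\le w/2$, continuity gives a value $w\in[\eta^2,2\eta^2]$ with $\Phi_w(b_+)^2=1-\eta^2$. Fix it. Equation~\eqref{eq:Phi} implies $\Phi_w(b_+)-\Phi_w(0)\ge Gb_+^2/2\ge\eta^2/(16L)$. By convexity,
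\[
\Phi_w(b_+)-\Phi_w(b_-)\ge\Bigl(1-\frac{b_-}{b_+}\Bigr)\frac{\eta^2}{16L}\ge4\eps\eta.
\]
Both values of $\Phi_w$ are at least $1/\sqrt2$. Every source in the second ensemble therefore satisfies
\[
d_G(\psi)^2\ge1-\Phi_w(b_-)^2\ge\eta^2+4\eps\eta>(\eta+\eps)^2,
\]
and is complex.

In the first ensemble, the number of indices with $|z_i|=1$ is binomial with mean $8G$. With probability $1-o(1)$, at least $2G$ amplitudes thus have modulus $b_+$. Take a maximizer for $\Phi_w(b_+)$ and move its touched qubits to these positions. Align its phases by one-qubit $Z$ rotations, which are absorbed into existing gates. Its overlap with $\psi$ is then $\Phi_w(b_+)$, so $\psi$ is simple.

\subsection{Indistinguishability}

Averaging over the phases turns $\hat\psi^{\otimes M}$ into a mixture of fixed symmetric states, indexed by occupation numbers and carrying multinomial weights. It therefore suffices to compare $M$ computational-basis samples.

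The number $N_i$ of samples in pair $i$ is $\Bin(M,w/m)$, and the joint law of these counts does not depend on $z$. Put $N_*=L/(4e\tau^2)\ge L$, and suppose $M\le mN_*/(6w)$. Then $\Pr[N_i>N_*]\le2^{-L}$.

Given the counts, different pairs are independent. The observed signs $y_j$ in pair $i$ have density $\E_z\prod_j(1+\tau zy_j)$ relative to uniform signs. If $N_i\le N_*$, Parseval's identity and moment matching bound the squared $L^2$ distance between the two densities by
\[
4\sum_{k\ge L}\binom{N_i}k\tau^{2k}\le4\sum_{k\ge L}\Bigl(\frac{eN_*\tau^2}k\Bigr)^k\le6\cdot4^{-L}.
\]
The two experiments are thus within total variation distance $3m2^{-L}=o(1)$. Hence
\[
M_{\rm sel}>\frac{mN_*}{6w}\ge\frac{cG}{L^4\eps^2},
\]
which completes the proof of Theorem~\ref{thm:exact}.

\section{The lower bound for single-copy measurements}\label{app:single}

The term $\eps^{-2}$ follows from Theorem~\ref{thm:lower}. For the other term, use the sources~\eqref{eq:source} and Lemma~\ref{lem:signs}(a), with $k$ given by Eq.~\eqref{eq:k} for every $\kappa$. Suppose that $M\le c_1tk/\beta^2$ for a small constant $c_1$. Our choice of $B$ ensures
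\begin{equation}\label{eq:sizes}
M,\ t,\ \beta^{-2}\le G^{2A+2}\le d^{1/100}.
\end{equation}
We show that for both cheap and uniform signs, the transcript is within total variation distance $o(1)$ of that produced by the mean state
\[
\hat\rho=(1-\beta^2)\hat\omega+\frac{\beta^2}d\sum_x|10,x\rangle\langle10,x|.
\]
Since $tk\asymp G\log G$, this will prove Theorem~\ref{thm:single}.

Fix the tester's internal randomness. Compress each POVM to the $(d+1)$-dimensional support of $\hat\rho$, and refine it into nonzero rank-one effects $m_ym_y^\dagger$. For continuous outcomes, the sums below become integrals.

\subsection{One measurement}

Put $P_s(y)=|\ip{m_y}{\psi_s}|^2$, $Q(y)=\ip{m_y}{\hat\rho m_y}$, and $Z(s)=\sum_yP_s(y)^2/Q(y)$. First take $s$ uniform.

Write $\ip{m_y}{\psi_s}=A_y+X_y$, where $A_y$ is constant and $X_y$ is linear in $s$. With $b_y=\E|X_y|^2$, we have $\sum_yb_y=\beta^2$, $Q(y)=|A_y|^2+b_y$, and $\E|X_y|^4\le3b_y^2$. Odd moments vanish, so
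\[
\E[P_s(y)-Q(y)]^2\le4|A_y|^2b_y+2b_y^2\le4b_yQ(y).
\]
It follows that $\E Z\le1+4\beta^2$.

Since $Q(y)\ge\beta^2\norm{m_y}^2/d$, every $x$ in the support satisfies
\[
\sum_y\frac{|\ip{m_y}x|^4}{Q(y)}\le\frac d{\beta^2}\norm x^4.
\]
Thus $Z^{1/4}$, a norm of an affine function of $s\in\mathbb R^d$, is convex and $d^{-1/4}$-Lipschitz. The same is true of $\norm{\hat E^{1/2}\psi_s}$ for any effect $\hat E$. Both have medians at most $2$. Talagrand's inequality~\cite{talagrand} states that a convex $\Lambda$-Lipschitz function of uniform signs deviates from its median by more than $u$ with probability at most $4e^{-u^2/(16\Lambda^2)}$. Hence both $F=Z$ and $F=\Tr(\hat E\hat\psi_s)$ have variance $O(d^{-1/2})$.

Each such $F$ is a real polynomial of degree at most four. Hypercontractivity~\cite[Theorem~9.21]{odonnell} gives $\norm{F-\E F}_q\le q^2\norm{F-\E F}_2$ for $q\ge2$. Take $q$ to be the largest even integer at most $t/2$. The $q$th central moment has degree at most $2t$, so it is the same in the cheap ensemble. By Markov's inequality and Eq.~\eqref{eq:sizes}, in either ensemble,
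\begin{equation}\label{eq:tail}
\Pr\bigl[|F-\E F|>d^{-1/8}\bigr]\le(Cq^2d^{-1/8})^q\le d^{-t/64}.
\end{equation}

\subsection{Adaptive measurements}

Fix either ensemble. Let $\mathbb P$ be the joint law of $s$ and the outcomes. Let $\mathbb Q$ be the law under which $s$ has the same distribution but the outcomes come from $\hat\rho$, independently of $s$.

For a history $h$, let $Z_h$ be the function $Z$ for the next POVM. Let $\hat E_h$ be the sum of its effects over outcomes with $\mathbb P(y|h)>\mathbb Q(y|h)$. Call $(s,h)$ \emph{bad} if
\[
Z_h(s)>1+5\beta^2\qquad\text{or}\qquad|\Tr\hat E_h(\hat\psi_s-\hat\rho)|>d^{-1/8}.
\]
Since $d^{-1/8}\le\beta^2$, Eq.~\eqref{eq:tail} shows that for every fixed $h$, the bad patterns have prior probability at most $2d^{-t/64}$.

Let $h_i$ be the history after $i$ measurements, and let $\Lambda_i$ be the likelihood ratio of $\mathbb P$ to $\mathbb Q$ on $(s,h_i)$. Let $\mathcal G_i$ be the event that none of $(s,h_0),\ldots,(s,h_{i-1})$ is bad. We have $\E_{\mathbb Q}[\Lambda_{i+1}^2|s,h_i]=\Lambda_i^2Z_{h_i}(s)$, so by induction
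\[
\E_{\mathbb Q}[\Lambda_i^2\mathbf 1_{\mathcal G_i}]\le(1+5\beta^2)^i.
\]
Under $\mathbb Q$, the pattern $s$ and the history $h_i$ are independent. For small $c_1$, Cauchy--Schwarz therefore gives
\[
\mathbb P[\mathcal G_i\text{ and }(s,h_i)\text{ bad}]\le e^{5\beta^2M/2}\sqrt2\,d^{-t/128}\le1/d.
\]
Under $\mathbb P$, a bad pair thus occurs at some step $i<M$ with probability at most $M/d$.

Finally, couple the two transcripts one outcome at a time. By the definition of $\hat E_h$, their total variation distance is at most
\[
\sum_{i=0}^{M-1}\E_{\mathbb P}\Tr\hat E_{h_i}(\hat\psi_s-\hat\rho)\le M\bigl(d^{-1/8}+M/d\bigr)=o(1).
\]
This proves Theorem~\ref{thm:single}.

\end{document}
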